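# A Short Convergence Proof for Multi-Agent Reinforcement Learning in Stochastic Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the finite-time guarantee of Lin, Qu, Huang and Wierman for Scalable Actor Critic in networks with random, non-local dependencies. The difficult part of that guarantee is an error bound for asynchronous stochastic approximation with state aggregation. We derive this bound from a deterministic maximum principle and the Azuma–Hoeffding inequality. The argument needs no products of step sizes, no delayed or auxiliary iterates, and no induction on the error. It recovers the original stochastic approximation, temporal difference and critic bounds with constants that are no larger, and it yields the original sample complexity.

## 1 Introduction

In multi-agent reinforcement learning (MARL), a table indexed by global states and actions has size exponential in the number of agents. When the agents form a network in which influence fades with distance, each agent can instead keep a table for its own neighborhood. Qu, Wierman and Li [13] turned this observation into the Scalable Actor Critic algorithm. Lin, Qu, Huang and Wierman [9] showed that the algorithm still finds an approximate stationary point when dependencies are random and non-local.

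The analysis in [9] rests on a theorem about stochastic approximation (SA) with state aggregation. Its proof unrolls the recursion, compares each iterate with one from a mixing time earlier, bounds three weighted noise sums, and closes an induction. This takes eight lemmas. Much of the work arises because the noise carries weights built from the step sizes, and because its Markovian part depends on the moving iterate. This suggests a question: *can the error be controlled by unweighted sums whose Markovian part does not involve the iterate?*

**Contributions.** We show that it can. Multiply the error by the elapsed time and consider the time and coordinate at which the product is largest. While that coordinate is close to its maximum, it can rise only if it is visited too rarely or if the noise at the fixed point accumulates. This gives a pathwise inequality (Lemma B.1). One concentration bound (Lemma B.2) then proves the SA theorem (Theorem 3.1).

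From it we deduce the main result of [9], which consists of the critic bound and the sample complexity (Theorems 2.2 and 2.3 here, Theorems 2.4 and 2.5 there). Appendix D checks that no constant is lost. The only outside results we use are Banach's fixed-point theorem, the policy gradient theorem and the Azuma–Hoeffding inequality. As a side result, Proposition 2.1 improves the near-exponential decay estimate of [9] to exponential decay.

**Related literature.** The closest work besides [9] is that of Qu and Wierman [12], who treat SA without aggregation. Our concentration lemma is a version of their shifted Azuma inequality [12, Lemma 13]. Their Lemma 14 also takes a maximum over starting times, but it does so to bound one weighted noise term inside an unrolled recursion.

The most elementary general analysis we know is that of Chandak [2]. Following an idea of Bravo and Cominetti [1], it subtracts an averaged noise sequence from the iterate and solves a drift recursion. It treats arbitrary norms under martingale noise, so using it here would still require a bound on weighted, iterate-dependent Markov noise. Chandak, Borkar and Dodhia [3] handle such noise with a Poisson equation and an auxiliary recursion. Another approach smooths the norm to obtain a Lyapunov function [4]. These methods cover more norms than ours. We avoid their machinery by arguing in a single coordinate.

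Several of our ingredients have precedents:

- Wainwright [16] evaluates the noise at the fixed point, and Li et al. [8] use visit counts for asynchronous $Q$-learning.
- Kulkarni and Horn [7] prove asymptotic convergence of SA deterministically. Looking back to the last crossing of a level is a classical device in queueing theory [10].
- The aggregation bias estimate is that of Tsitsiklis and Van Roy [15].
- The actor analysis combines the usual smoothness argument [5] with the gradient truncation of [13].

Our contribution is the maximum principle for the rescaled error, which replaces the rest of the SA analysis.

## 2 Networked MARL

We use the model of [9]. The agents $1,\dots,n$ are the vertices of an undirected graph with distance $d_{\mathcal G}$. Let $N_i^\kappa$ be the ball of radius $\kappa$ around $i$, and let $f(\kappa)=\max_i|N_i^\kappa|$. Agent $i$ has a state $s_i$ and an action $a_i$, each in a finite set. At each time a pair $(L_t^s,L_t^r)$ of directed link sets, both containing all self-loops, is drawn afresh from a fixed distribution.

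*Transitions.* Given $s(t)$, $a(t)$ and $L_t^s$, the next local states are independent. The law of $s_i(t+1)$ depends only on $L_t^s$ and the pairs $(s_j(t),a_j(t))$ with $(j,i)\in L_t^s$.

*Rewards.* The reward $r_i(t)$ is a function of $L_t^r$ and the pairs $(s_j(t),a_j(t))$ with $(j,i)\in L_t^r$. We normalize $|r_i(t)|\le1$, as the constants in [9] implicitly do.

*Policy.* Given $s(t)$, the agents independently draw $a_i(t)\sim\zeta_i^{\theta_i}(\cdot\mid s_{N_i^\beta}(t))$, where $\beta\ge0$ is fixed.

*Background.* For a discount factor $\gamma\in(0,1)$ and $s(0)\sim\pi_0$, define
$$
Q_i^\theta(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(t)\,\Big|\,s(0)=s,\ a(0)=a\Big],\qquad J(\theta)=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{n}\sum_{i=1}^n r_i(t).
$$
The factor $1/n$ matches the algorithm and analysis of [9]. Write $\psi_i(t)=\nabla_{\theta_i}\log\zeta_i^{\theta_i}(a_i(t)\mid s_{N_i^\beta}(t))$. The policy gradient theorem [14] states that
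$$
\nabla_{\theta_i}J(\theta)=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{n}\sum_{j=1}^nQ_j^\theta(s(t),a(t))\,\psi_i(t).\tag{1}
$$

### 2.1 $\mu$-decay Property

**Definition 2.1** ([9]). Let $\mu(\kappa)\to0$ as $\kappa\to\infty$. The system has *$\mu$-decay* if, for all $\theta$, $i$ and $\kappa$, we have $|Q_i^\theta(s,a)-Q_i^\theta(s',a')|\le\mu(\kappa)$ whenever the two pairs agree on $N_i^\kappa$.

The convergence theorems take this property as a hypothesis, so they do not depend on the next result, which shows when it holds. A *$t$-chain to $i$* is a sequence of agents $j_0,j_1',j_1,\dots,j_t',j_t$ such that
$$
(j_{l-1},j_l')\in L_{l-1}^s\ \text{ and }\ d_{\mathcal G}(j_l',j_l)\le\beta\quad(1\le l\le t),\qquad (j_t,i)\in L_t^r.
$$
Let $X_i(\kappa)$ be the least $t$ for which some $t$-chain to $i$ starts outside $N_i^\kappa$, or $\infty$ if there is none.

**Proposition 2.1.** *(a) If the rewards lie in an interval of length $\omega$, then $\mu$-decay holds with $\mu(\kappa)=\frac{\omega}{1-\gamma}\max_i\mathbb E\gamma^{X_i(\kappa)}$.*

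*(b) Suppose $\mathbb P((i,j)\in L_t^s\cup L_t^r)\le c\lambda^{d_{\mathcal G}(i,j)}$ and every sphere of radius $l$ has at most $c_0(l+1)^{n_0}$ agents, where $c,c_0\ge1$, $n_0\ge0$ and $0<\lambda<1$. Then $\mathbb E\gamma^{X_i(\kappa)}\le\rho^\kappa/(\sqrt\gamma-\gamma)$ for some $\rho<1$ depending only on $c,c_0,n_0,\lambda,\beta,\gamma$.*

Part (a) is [9, Theorem 2.1]. Part (b) improves the exponent $\kappa/\log\kappa$ in [9, Theorem 2.3] to $\kappa$. Both are proved in Appendix A.1.

### 2.2 The Scalable Actor Critic Algorithm

Fix $\kappa$ and let $o_i(t)=(s_{N_i^\kappa}(t),a_{N_i^\kappa}(t))$. The step sizes are $\alpha_t=H/(t+t_0)$ and $\eta_k=\eta/\sqrt{k+1}$.

**Algorithm 1** ([9]). For $k=0,\dots,M-1$:

1. Draw $s(0)\sim\pi_0$ and follow the policy $\theta(k)$ through time $T$.
2. *Critic.* Each agent starts from $\hat Q_i^0=0$. For $t=0,\dots,T-1$ it changes only the entry $o_i(t)$:
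$$\hat Q_i^{t+1}(o_i(t))=(1-\alpha_t)\hat Q_i^t(o_i(t))+\alpha_t\big(r_i(t)+\gamma\hat Q_i^t(o_i(t+1))\big).$$
3. *Actor.* Each agent sets $\theta_i(k+1)=\theta_i(k)+\eta_k\hat g_i(k)$, where
$$\hat g_i(k)=\sum_{t=0}^T\frac{\gamma^t}{n}\sum_{j\in N_i^\kappa}\hat Q_j^T(o_j(t))\,\psi_i(t).$$

The critic uses the reward earned at the pair being updated. The pseudocode of [9] shifts this index by one, but its analysis uses the convention above.

### 2.3 Convergence

We keep the two assumptions of [9]. As in the sample complexity bound there, their constants are uniform over policies.

**Assumption 2.1.** Under every $\theta$, the chain $(s(t),a(t))$ is irreducible and aperiodic. From any starting point, its law at time $t$ is within total variation distance $K_1e^{-t/K_2}$ of the stationary law, where $K_2\ge1$. Every value of every $o_i$ has stationary probability at least $\sigma'(\kappa)>0$.

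**Assumption 2.2.** We always have $\|\psi_i(t)\|\le W_i$, and $\nabla J$ is $W'$-Lipschitz. Set $W=(\sum_iW_i^2)^{1/2}$.

Let $m\le1/\sigma'(\kappa)$ be the size of the largest critic table. For $T\ge2$ and $\delta\in(0,1)$, define
$$
\tau=\lceil K_2\log T\rceil,\qquad\Lambda=\log\frac{2mT^2}{\delta},\qquad
\mathcal E(T,\delta)=\frac{2}{1-\gamma}\cdot\frac{t_0+7H\big(\sqrt{2\tau T\Lambda}+\tau+1+4K_1\big)}{T+t_0-1}.\tag{2}
$$

**Theorem 2.2 (Critic).** *Suppose $\mu$-decay and Assumption 2.1 hold, and $t_0\ge H\ge\frac{2}{(1-\gamma)\sigma'(\kappa)}$. Fix an agent $i$ and an iteration $k$, and condition on the earlier iterations. With probability at least $1-\delta$,*
$$
\max_{s,a}\big|Q_i^{\theta(k)}(s,a)-\hat Q_i^T(s_{N_i^\kappa},a_{N_i^\kappa})\big|\le\frac{\mu(\kappa)+\mathcal E(T,\delta)}{1-\gamma}.
$$

Following [9], we say that the algorithm reaches an *$O(\epsilon)$-approximate stationary point* if the left side of (3) below is $O(\epsilon)$.

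**Theorem 2.3 (Sample Complexity).** *Suppose in addition that Assumption 2.2 holds. Put $G=W/(1-\gamma)^2$, $\ell=1+\log M$ and $b=2\mu(\kappa)+\mathcal E(T,1/T)+2/T+\gamma^{T+1}$. With probability at least $1-\delta$,*
$$
\frac{\sum_{k<M}\eta_k\|\nabla J(\theta(k))\|^2}{\sum_{k<M}\eta_k}\le G^2b+\frac1{\sqrt M}\Big(\frac{2}{\eta(1-\gamma)}+G^2\sqrt{2\ell\log(1/\delta)}+\frac{\eta W'G^2\ell}{2}\Big).\tag{3}
$$
*In particular, take $H=\frac{2}{(1-\gamma)\sigma'(\kappa)}$, $t_0=\max(4H,2K_2\log T)$ and $\eta=\frac1{4W'}$. The algorithm reaches an $O(\epsilon)$-approximate stationary point with probability at least $1-\delta$ if $\mu(\kappa)=O(W^{-2}(1-\gamma)^4\epsilon)$ and*
$$
M=\tilde\Omega\Big(\frac1{\epsilon^2}\Big(\frac{W'^2}{(1-\gamma)^2}+\frac{W^4(1+\log(1/\delta))}{(1-\gamma)^8}\Big)\Big),\qquad
T=\tilde\Omega\Big(\frac{W^4(K_1+K_2)}{\epsilon^2(1-\gamma)^{12}\sigma'(\kappa)^2}\Big).
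$$

The proofs are in Appendices A.2 and A.3. These are the explicit rates behind [9, Theorem 2.5], given in Appendix B.5 there, except that our $T$ does not depend on $\delta$. The dependence on $K_1$ can also be made logarithmic. Indeed, $\min(1,y)\le y^{1/p}$ for $p=\max(1,\log K_1)$, so the analysis may use $(e,pK_2)$ in place of $(K_1,K_2)$.

## 3 Proof Idea: A Maximum Principle for Stochastic Approximation

As in [9], we view each critic as temporal difference (TD) learning with state aggregation, which in turn is a special case of an SA scheme.

### 3.1 Stochastic Approximation

Let $\{i_t\}$ be a Markov chain on a finite set $\mathcal I$ with respect to a filtration $\{\mathcal F_t\}$. Let $h:\mathcal I\to\{1,\dots,m\}$ be onto, and write $(\Phi x)_i=x_{h(i)}$ and $I_j(t)=\mathbf 1\{h(i_t)=j\}$. Given $F:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$, the scheme starts at $x(0)=0\in\mathbb R^m$ and follows
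$$
x_j(t+1)=x_j(t)+\frac{H}{t+t_0}\,I_j(t)\big(F_{i_t}(\Phi x(t))-x_j(t)+w(t)\big).\tag{4}
$$
Fix positive weights $v_1,\dots,v_m$ with minimum $\underline v$. Set $\|x\|_v=\max_j|x_j|/v_j$ on $\mathbb R^m$ and $\|y\|_v=\max_i|y_i|/v_{h(i)}$ on $\mathbb R^{\mathcal I}$.

**Assumption 3.1 (Mixing).** From any starting state, the law of $i_t$ is within total variation distance $K_1e^{-t/K_2}$ of a stationary law $d$, where $K_2\ge1$. For each $j$, we have $d_j':=\sum_{h(i)=j}d_i\ge\sigma'>0$.

**Assumption 3.2 (Contraction).** For all $y,y'$, we have $\|F(y)-F(y')\|_v\le\gamma\|y-y'\|_v$ and $\|F(y)\|_v\le\gamma\|y\|_v+C$.

**Assumption 3.3 (Noise).** The variable $w(t)$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[w(t)\mid\mathcal F_t]=0$, and $|w(t)|\le\bar w$.

Let $(\Pi y)_j=\sum_{h(i)=j}d_iy_i/d_j'$. Since $\Phi$ copies entries and $\Pi$ averages them, neither increases $\|\cdot\|_v$. Hence $\Pi F(\Phi\,\cdot)$ is a contraction and has a unique fixed point $x^*$.

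**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, $\|x^*\|_v\le\bar x$, and $\|x(t)\|_v\le\bar x$ almost surely for all $t$. Let $H\ge\frac2{(1-\gamma)\sigma'}$ and $t_0,T\ge2$. Take $\tau,\Lambda$ from (2), and put*
$$
B=4\bar x+C+\bar w/\underline v,\qquad R=t_0\bar x+HB(\tau+1)+9HK_1(2\bar x+C).
$$
*With probability at least $1-\delta$,*
$$
\|x(T)-x^*\|_v\le\frac2{1-\gamma}\cdot\frac{HB\sqrt{2\tau T\Lambda}+R}{T+t_0-1}.\tag{5}
$$

The bound $\bar x$ is also assumed in [9, Theorem 3.1].

The proof, in Appendix B, studies $z(t)=(t+t_0-1)(x(t)-x^*)$. This rescaling gives every noise term the same weight $H$, at the price of an outward drift. When a coordinate of $z$ is at least $\frac{1+\gamma}2$ times the overall maximum, each visit to it pulls it inward. The condition $H\ge\frac2{(1-\gamma)\sigma'}$ says that visits at the stationary frequency cancel the outward drift. So the last part of the climb to the maximum is due to fluctuations alone, and these have size $\tilde O(\sqrt T)$.

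### 3.2 State Aggregation

Let $r_t$ be $\mathcal F_{t+1}$-measurable, with $|r_t|\le\bar r$ and $\mathbb E[r_t\mid\mathcal F_t]=r(i_t)$. Let $V_i^*=\mathbb E[\sum_t\gamma^tr_t\mid i_0=i]$. TD(0) with aggregation starts at $x(0)=0$ and follows
$$
x_j(t+1)=x_j(t)+\alpha_tI_j(t)\big(r_t+\gamma x_{h(i_{t+1})}(t)-x_j(t)\big).\tag{6}
$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $t_0\ge H\ge\frac2{(1-\gamma)\sigma'}$, and $|V_i^*-V_{i'}^*|\le\Delta$ whenever $h(i)=h(i')$. For $T\ge2$, with probability at least $1-\delta$,*
$$
\|\Phi x(T)-V^*\|_\infty\le\frac{\Delta+\bar r\,\mathcal E(T,\delta)}{1-\gamma}.
$$
*Moreover, $\|x(t)\|_\infty\le\bar r/(1-\gamma)$ almost surely for all $t$.*

The proof is in Appendix C.

## 4 Concluding Remarks

The finite-time guarantee for Scalable Actor Critic follows from one pathwise inequality and one concentration bound. The pathwise inequality does not use the Markov property, so it applies to any sampling process whose sums over intervals can be controlled. It does rely on a weighted infinity norm and on step sizes of the form $H/(t+t_0)$. Without aggregation, the leading term in [12] is smaller than ours and that of [9] by a factor of order $\sqrt{1-\gamma}$. We do not know whether an equally short argument gives that refinement.

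---

# Appendices

The main result is proved in the order B, C, A.2, A.3. We use the Azuma–Hoeffding inequality in the following form [6, 11]. Let $Y_1,\dots,Y_N$ be martingale differences such that, given the past, $Y_k$ lies in an interval of deterministic length $2b_k$. Then for $a>0$,
$$
\mathbb P\Big(\sum_kY_k>\big(2a\textstyle\sum_kb_k^2\big)^{1/2}\Big)\le e^{-a}.\tag{7}
$$

## A Stochastic Networked MARL

### A.1 Proof of Proposition 2.1

(a) Run the system from two pairs that agree on $N_i^\kappa$. Use the same link sets in both runs, and the same random seed for each local transition and action. If agent $j$ differs between the runs at time $t+1$, then the state of some $j'\in N_j^\beta$ differs at that time. Hence some $j''$ with $(j'',j')\in L_t^s$ differs at time $t$. Tracing backwards, a difference in $r_i(t)$ produces a $t$-chain that starts outside $N_i^\kappa$. So the rewards agree before time $X_i(\kappa)$, and the discounted sums differ by at most $\omega\gamma^{X_i(\kappa)}/(1-\gamma)$. Take expectations.

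(b) We count paths, as in percolation theory. The $t+1$ random links of a candidate $t$-chain belong to different times, so they occur independently. If the chain starts outside $N_i^\kappa$, their lengths $l_0,\dots,l_t$ sum to at least $\kappa-t\beta$. Its probability is therefore at most $\lambda^{(\kappa-t\beta)/2}\prod_{k=0}^tc\lambda^{l_k/2}$. Summing over candidates, one agent at a time, gives
$$
\mathbb P(X_i(\kappa)=t)\le\lambda^{\kappa/2}A^{t+1},\qquad A=c_0(\beta+1)^{n_0+1}\lambda^{-\beta/2}\cdot cc_0\sum_{l\ge0}(l+1)^{n_0}\lambda^{l/2}.
$$
Choose $p\in(0,1]$ with $A^p\le\gamma^{-1/2}$. A probability is at most its $p$-th power, so
$$
\mathbb E\gamma^{X_i(\kappa)}\le\lambda^{p\kappa/2}\sum_{t\ge0}\gamma^{(t-1)/2}=\frac{\lambda^{p\kappa/2}}{\sqrt\gamma-\gamma}.\qquad\square
$$

### A.2 Proof of Theorem 2.2

Let $\mathcal F_t$ be the history up to $(s(t),a(t))$, before the links of time $t$ are drawn. Agent $i$'s critic is the recursion (6) for the chain $(s(t),a(t))$, with rewards $r_i(t)$ and $h(s,a)=(s_{N_i^\kappa},a_{N_i^\kappa})$. The value function of this chain is $Q_i^{\theta(k)}$. Apply Theorem 3.2 with $\bar r=1$ and $\Delta=\mu(\kappa)$. $\square$

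### A.3 Proof of Theorem 2.3

Write $\nabla J_k=\nabla J(\theta(k))$, and let $\mathbb E_k$ denote expectation given the iterations before $k$. All true and estimated $Q$-values have absolute value at most $1/(1-\gamma)$. Hence $\|\nabla J_k\|\le G$ and $\|\hat g(k)\|\le G$.

**Step 1: Bias of the gradient.** We turn $\mathbb E_k\hat g_i(k)$ into (1) by three changes.

First, replace $\hat Q_j^T$ by $Q_j^{\theta(k)}$. By Theorem 2.2 with $\delta=1/T$, the expected maximum error of each table is at most $(\mu(\kappa)+\mathcal E(T,1/T)+2/T)/(1-\gamma)$. The change costs at most $W_i/(1-\gamma)$ times this amount. Because we use the maximum error, it does not matter that the table and the gradient share a trajectory.

Second, add the agents $j\notin N_i^\kappa$. For these, $i\notin N_j^\kappa$, so resetting $a_i(t)$ to a fixed action changes $Q_j^{\theta(k)}(s(t),a(t))$ by at most $\mu(\kappa)$. The reset value contributes nothing, because $\psi_i(t)$ has mean zero given $s(t)$ and the other agents' actions. This change costs at most $W_i\mu(\kappa)/(1-\gamma)$.

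Third, add the times $t>T$, at a cost of at most $W_i\gamma^{T+1}/(1-\gamma)^2$.

The total is at most $W_ib/(1-\gamma)^2$ for each $i$, so $\|\mathbb E_k\hat g(k)-\nabla J_k\|\le Gb$.

**Step 2: Ascent.** Let $Y_k=\eta_k\langle\nabla J_k,\mathbb E_k\hat g(k)-\hat g(k)\rangle$. Since $\nabla J$ is $W'$-Lipschitz,
$$
\begin{aligned}
J(\theta(k+1))-J(\theta(k))&\ge\eta_k\langle\nabla J_k,\hat g(k)\rangle-\tfrac12W'G^2\eta_k^2\\
&\ge\eta_k\|\nabla J_k\|^2-\eta_kG^2b-Y_k-\tfrac12W'G^2\eta_k^2.
\end{aligned}
$$
The $Y_k$ are martingale differences with conditional ranges of length at most $2\eta_kG^2$, and $\sum_{k<M}\eta_k^2\le\eta^2\ell$. By (7), $\sum_{k<M}Y_k\le\eta G^2\sqrt{2\ell\log(1/\delta)}$ with probability at least $1-\delta$. Sum the displayed inequality over $k$, use $|J|\le1/(1-\gamma)$, and divide by $\sum_{k<M}\eta_k\ge\eta\sqrt M$. This proves (3).

**Step 3: Choice of parameters.** We may assume $\epsilon\le G^2$, since otherwise the claim is trivial. The stated $T$ is then at least $K_1+K_2$. From (2), $m\le1/\sigma'(\kappa)$ and $\gamma^{T+1}\le1/((1-\gamma)T)$, we get
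$$
b=2\mu(\kappa)+\tilde O\Big(\frac1{(1-\gamma)^2\sigma'(\kappa)}\sqrt{\frac{K_1+K_2}T}\Big).
$$
The stated $\kappa$ and $T$ make $G^2b=O(\epsilon)$, and the stated $M$ makes the rest of (3) $O(\epsilon)$. $\square$

## B Stochastic Approximation Scheme

This appendix proves Theorem 3.1. Dividing each coordinate by its weight reduces the problem to $v\equiv1$, with $\bar w/\underline v$ in place of $\bar w$. So let $\|\cdot\|$ be the infinity norm. Define the visit deficit and the noise at the fixed point by
$$
\nu_j(t)=d_j'-I_j(t),\qquad\xi_j(t)=I_j(t)\big(F_{i_t}(\Phi x^*)-x_j^*+w(t)\big).
$$
For a real sequence $X$, let
$$
S(X)=\max_{0\le s\le u\le T}\Big|\sum_{s\le t<u}X(t)\Big|.
$$

**Step 1: The maximum principle.**

**Lemma B.1.** *Almost surely,*
$$
(T+t_0-1)\|x(T)-x^*\|\le\frac2{1-\gamma}\Big(t_0\bar x+HB+H\max_j\big(2\bar xS(\nu_j)+S(\xi_j)\big)\Big).
$$

*Proof.* Put $y(t)=x(t)-x^*$ and $z(t)=(t+t_0-1)y(t)$. Multiplying (4) by $t+t_0$ gives
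$$
z_j(t+1)-z_j(t)=y_j(t)+HI_j(t)\big(F_{i_t}(\Phi x(t))-x_j(t)+w(t)\big).
$$
Since $\|y(t)\|\le2\bar x$ and $t_0\ge2$, every such increment has absolute value at most $t_0\bar x+HB$. So does $z_j(0)$. By contraction,
$$
z_j(t+1)-z_j(t)\le y_j(t)+HI_j(t)\big(\gamma\|y(t)\|-y_j(t)\big)+H\xi_j(t),\tag{8}
$$
and the same inequality holds with $z,y,\xi$ all negated.

Let $Z=\max_{t\le T}\|z(t)\|$. By this symmetry we may assume $Z=z_j(u)$ for some $j$ and $u\le T$. Put $q=(1+\gamma)/2$, and let $s\le u$ be the earliest time such that $z_j\ge qZ$ throughout $[s,u]$. Either $s=0$ or $z_j(s-1)<qZ$. In both cases,
$$
z_j(s)\le qZ+t_0\bar x+HB.\tag{9}
$$

For $s\le t<u$, set $c_t=Z/(t+t_0-1)$. Then $qc_t\le y_j(t)\le\|y(t)\|\le c_t$. Since $q-\gamma=1-q$ and $1\le H(1-q)d_j'$, inequality (8) gives
$$
z_j(t+1)-z_j(t)\le c_t-H(1-q)c_tI_j(t)+H\xi_j(t)\le H(1-q)c_t\,\nu_j(t)+H\xi_j(t).
$$
The weights $(1-q)c_t$ are nonnegative and nonincreasing, and $(1-q)c_t\le qc_t\le y_j(t)\le2\bar x$. Summation by parts over $s\le t<u$ therefore yields
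$$
Z-z_j(s)\le2\bar xHS(\nu_j)+HS(\xi_j).
$$
Add (9) and solve for $Z$, using $1-q=(1-\gamma)/2$. Finally, $\|z(T)\|\le Z$. $\square$

**Step 2: Sums over intervals.**

**Lemma B.2.** *Let $X(t)$ be $\mathcal F_{t+1}$-measurable with $|X(t)|\le b_1$. Suppose $|\mathbb E[X(t)\mid\mathcal F_{t-\tau+1}]|\le b_2/T$ for $t\ge\tau$. With probability at least $1-T^2e^{-\Lambda}$,*
$$
S(X)\le b_1\big(\sqrt{2\tau T\Lambda}+\tau\big)+b_2.
$$

*Proof.* Let $Y(t)=X(t)-\mathbb E[X(t)\mid\mathcal F_{t-\tau+1}]$. An arithmetic progression in $[\tau,T)$ with step $\tau$ has at most $T/\tau$ terms. Along it, the $Y(t)$ are martingale differences with conditional ranges of length at most $2b_1$. There are at most $T^2/2$ such progressions, since each is determined by its endpoints. By (7) and a union bound over progressions and signs, with the stated probability $|\sum Y(t)|\le b_1\sqrt{2T\Lambda/\tau}$ along all of them.

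An interval in $[0,T)$ splits into at most $\tau$ such progressions and at most $\tau$ times below $\tau$. The early times contribute at most $b_1\tau$, and the conditional means contribute at most $b_2$. $\square$

**Step 3: Conclusion.** Given $\mathcal F_{t-\tau+1}$, the law of $i_t$ is within total variation distance $K_1e^{-(\tau-1)/K_2}\le3K_1/T$ of $d$. So Lemma B.2 applies to $\nu_j$ with $b_1=1$ and $b_2=3K_1$.

Next write $\xi_j(t)=g_j(i_t)+I_j(t)w(t)$, where $g_j(i)=\mathbf 1\{h(i)=j\}(F_i(\Phi x^*)-x_j^*)$. We have $|g_j|\le2\bar x+C$, and $\sum_id_ig_j(i)=0$ by the definition of $x^*$. The term $I_j(t)w(t)$ has mean zero given $\mathcal F_t$. So Lemma B.2 applies to $\xi_j$ with $b_1=B-2\bar x$ and $b_2=6K_1(2\bar x+C)$.

All $2m$ bounds hold together with probability at least $1-2mT^2e^{-\Lambda}=1-\delta$. On that event,
$$
\max_j\big(2\bar xS(\nu_j)+S(\xi_j)\big)\le B\big(\sqrt{2\tau T\Lambda}+\tau\big)+9K_1(2\bar x+C).
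$$
Substituting this into Lemma B.1 gives (5). $\square$

## C TD Learning with State Aggregation

This appendix proves Theorem 3.2. Let $P$ be the transition matrix and $F(V)=r+\gamma PV$. This is a $\gamma$-contraction in the infinity norm with fixed point $V^*$. The recursion (6) is (4) with the martingale difference noise
$$
w(t)=r_t+\gamma x_{h(i_{t+1})}(t)-F_{i_t}(\Phi x(t)).
$$

Put $\bar x=\bar r/(1-\gamma)$. Since $\alpha_t\le1$ and $\bar r+\gamma\bar x=\bar x$, each update preserves $\|x(t)\|_\infty\le\bar x$. Also $\|x^*\|_\infty\le\bar r+\gamma\|x^*\|_\infty$, so $\|x^*\|_\infty\le\bar x$. Theorem 3.1 thus applies with $C=\bar x$, $\bar w=2\bar x$ and $B=7\bar x$. It gives $\|x(T)-x^*\|_\infty\le\bar x\,\mathcal E(T,\delta)$ with probability at least $1-\delta$.

It remains to bound $D=\|\Phi x^*-V^*\|_\infty$. The entry $x^*_{h(i)}$ is an average of the numbers $F_{i'}(\Phi x^*)$ with $h(i')=h(i)$. Each is within $\gamma D$ of $V_{i'}^*$, and hence within $\gamma D+\Delta$ of $V_i^*$. So $D\le\Delta/(1-\gamma)$, and the triangle inequality finishes the proof. $\square$

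## D Comparison of Constants

This appendix is not needed for the proofs above. It verifies that our bounds imply those printed in [9].

**Stochastic approximation.** In [9, Theorem 3.1], $t_0=\max(4H,2K_2\log T)\ge8$. The bound there is $C_a/\sqrt{T+t_0}+C_a'/(T+t_0)$, where
$$
C_a=\frac{4H(B+C)}{1-\gamma}\sqrt{K_2\Lambda_m'\log T},\qquad\Lambda_m'=\log\frac{4mK_2T\log T}\delta,\qquad C_a'=\frac{4\max(P_1,P_2)}{1-\gamma},
$$
$$
P_1=\frac{48K_2(B-2\bar x)H\log T}{\sigma'}+2K_1(2\bar x+C)(1+2K_2+4H),\qquad P_2=2\bar x(2K_2\log T+t_0).
$$
If $T\le t_0$, this bound is at least $4\bar x$ and holds trivially. So let $T>t_0$.

For the leading term of (5), we have $\tau\le(1+1/\log T)K_2\log T$ and
$$
(1+1/\log T)\Lambda\le2\log(2emT/\delta)\le2\Lambda_m'.
$$
Also $\sqrt T/(T+t_0-1)\le1/\sqrt{T+t_0}$. The leading term is therefore at most
$$
\frac{4HB}{1-\gamma}\sqrt{\frac{K_2\Lambda_m'\log T}{T+t_0}}\le\frac{C_a}{\sqrt{T+t_0}}.\tag{10}
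$$

For the other term, $B\le2(B-2\bar x)$ and $\tau+1\le2K_2\log T$ give
$$
R\le\tfrac98P_1+\tfrac12P_2\le\tfrac{13}8\max(P_1,P_2).
$$
Since $\frac{T+t_0}{T+t_0-1}\le\frac{16}{15}$ and $\frac{16}{15}\cdot\frac{13}8<2$, that term is at most $C_a'/(T+t_0)$.

**TD learning.** The constants of [9, Theorem 3.2] are the ones above with $\bar x=\bar r/(1-\gamma)$ and $C=\bar w=2\bar x$. The case $T\le t_0$ is again trivial. For $T>t_0$, our lower-order numerator $\bar x(t_0+7H(\tau+1+4K_1))$ is at most the corresponding $R$. Our leading term has $B=7\bar x$, so the left side of (10) has numerical coefficient $28$ where [9] has $40$.

**The critic.** The bound of [9, Theorem 2.4] is the TD bound with $\bar r=1$, but with $f(\kappa)$ in place of the table size $m$ inside the logarithm. This version also follows. For $T>t_0$ we have $m\le1/\sigma'(\kappa)\le T$, so $\Lambda_m'\le2\Lambda_1'\le2\Lambda_{f(\kappa)}'$, and $28\sqrt2<40$.
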